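\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vX}{\bm{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\Iq}{\mathcal{I}_q}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{Binary Classification Under $\ell_0$ Attacks:\\
A Short Proof of the $\sqrt{d}$ Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse, or $\ell_0$, adversary may overwrite a limited number of input
coordinates with arbitrary values. For the problem of recovering a binary label
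from $d$ noisy copies of it, Delgosha, Hassani and Pedarsani proved that a budget
of $d^{1/2-\epsilon}$ coordinates is asymptotically harmless, whereas a budget of
$d^{1/2+\epsilon}$ makes every classifier useless. We give a short,
self-contained proof of their theorem. Instead of computing the limits of the
robust error and of the Bayes error, we compare the two directly, by averaging
over the threshold of a likelihood ratio test. No central limit theorem or law
of large numbers is needed. The argument also gives more: it requires only a
positive noise density with finite Fisher information, and it covers all budgets
that are $o(\sqrt d)$ or $\omega(\sqrt d)$.
\end{abstract}

\section{Introduction}

Classifiers that are accurate on clean data can often be defeated by small,
deliberately chosen changes to their input~\cite{szegedy}. In an $\ell_0$ attack,
``small'' refers to the number of coordinates that change, and the new values
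are unrestricted. Delgosha, Hassani and Pedarsani investigated the limits of
classification under such attacks, first for Gaussian mixtures~\cite{dhp21} and
then for general i.i.d.\ noise~\cite{dhp22}. The main theorem of~\cite{dhp22}
locates a phase transition at a budget of $\sqrt d$, where $d$ is the dimension.

Most of the work in~\cite{dhp22} goes into achievability. The log likelihood
ratio is shown to be asymptotically normal, through a third order expansion,
the central limit theorem and the law of large numbers. The sum that defines it
is then truncated by discarding its extreme terms, and the effect of truncation
is controlled by a lemma from~\cite{dhp21} and a bound on the largest term. Four
assumptions on the noise support these steps. We know of no other proof of the
theorem in the literature.

The closest other work is in robust statistics. Huber~\cite{huber} introduced
clipped likelihood ratio tests, and identified them as the exact likelihood ratio
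tests of a nearby pair of distributions. Huber-Carol~\cite{hubercarol} and
Rieder~\cite{rieder78} studied clipped scores under contamination of order
$1/\sqrt d$, by means of asymptotic normality. Building nearby distributions
from bounded approximations of the score is a standard device in that theory;
see~\cite[proof of Proposition~3.2]{rieder00}. Recently, Vallinayagam, Pensia and
Jog~\cite{vpj} analyzed clipped tests against an adversary who sees the sample,
with results on sample complexity up to constant factors. We borrow both
clipping and the passage to a nearby pair from this literature.

Our aim is to prove the phase transition with as little machinery as possible.
The proof has three parts.
\begin{itemize}
\item We show that, in any model, if the adversary can move the log likelihood
  ratio by at most $\delta$, then robustness costs at most $2\sqrt\delta$ in
  error. This inequality is the main simplification, since it makes the
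  distribution of the likelihood ratio irrelevant. Its proof splits the robust
  error into a standard error and a boundary term, as in~\cite{trades}, and then
  applies the familiar random threshold (or coarea) argument; see~\cite{bgm}
  for a coarea formula in adversarial classification.
\item We obtain achievability by applying this inequality to a model with a
  clipped score, which is close to the true model in total variation. Closeness
  follows from two classical computations with square roots of densities, due
  to H\'ajek and Le~Cam (see~\cite{vdv}), both of which we carry out in full.
\item For the converse we keep the maximal coupling of~\cite{dhp22}, and use it
  to pair inputs of opposite labels as in~\cite{bcm,pj}. One application of the
  Cauchy--Schwarz inequality replaces Pinsker's inequality and the expansion of
  the Kullback--Leibler divergence.
\end{itemize}

Our notation is as follows. The number of nonzero coordinates of
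$\vx\in\reals^d$ is $\|\vx\|_0$, and $\|\cdot\|_2$ is the norm of $L^2(\reals)$.
We use the same letter for a density and its probability measure, and
$p^{\otimes d}$ is the $d$-fold product of $p$. The total variation distance is
$\dtv(P,R):=\sup_E|P(E)-R(E)|=\frac12\int|P-R|$. In subscripts and superscripts,
the labels $\pm1$ are shortened to $\pm$. All limits are taken as $d\to\infty$.

\section{Problem Formulation}

A \emph{model} is a pair of densities $(P_+,P_-)$ on $\reals^d$. The label $Y$ is
uniform on $\{\pm1\}$, and given $Y=y$ the input $\vX$ has density $P_y$. A
classifier is a Borel map $\mC:\reals^d\to\{\pm1\}$. When the label is $y$, an
adversary with budget $k$ can force $\mC$ to err exactly on the set
\[
  E_y(\mC,k):=\{\vx:\ \mC(\vx')\neq y\text{ for some }\vx'
  \text{ with }\|\vx-\vx'\|_0\le k\},
\]
which is Lebesgue measurable, being a projection of a Borel set. The
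\emph{robust error} of $\mC$ and the \emph{optimal robust error} are
\begin{equation}\label{eq:error}
  \mL(\mC,k):=\frac12\sum_{y=\pm1}P_y\big(E_y(\mC,k)\big),
  \qquad \mL^*(k):=\inf_{\mC}\mL(\mC,k).
\end{equation}
Both are nondecreasing in $k$, and $\mL^*(0)$ is the Bayes error, or
\emph{optimal standard error}.

In the \emph{location model} of~\cite{dhp22}, $X_i=Y\mu+Z_i$, where the $Z_i$ are
i.i.d., independent of $Y$, and have a fixed known density $q$. Here
$\mu=\mu_d:=c/\sqrt d$ for a constant $c>0$. Thus
\[
  P_y=p_y^{\otimes d},\qquad p_y(x):=q(x-y\mu).
\]
Except in Theorem~\ref{thm:threshold} and its proof, $\mL$ and $\mL^*$ refer to
this model. Their dependence on $d$ is left implicit.

\section{Main Results}

We place a single condition on the noise.

\begin{assumption}\label{as:fisher}
The density $q$ is positive and locally absolutely continuous, and its score
$s:=-q'/q$ satisfies $\Iq:=\int s^2q<\infty$.
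\end{assumption}

We set $s=0$ on the null set where $q$ is not differentiable. The number $\Iq$ is
the Fisher information of the location family of $q$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:fisher} hold, and let $k_d$ be a sequence of budgets.
\begin{enumerate}
\item If $k_d/\sqrt d\to0$, and in particular if $\limsup\log_dk_d<1/2$, then
  there are classifiers $\mC^{(d)}$ with
  \[ \mL(\mC^{(d)},k_d)-\mL^*(0)\to0. \]
\item If $k_d/\sqrt d\to\infty$, and in particular if $\liminf\log_dk_d>1/2$,
  then
  \[ \mL^*(k_d)\to1/2. \]
\end{enumerate}
\end{thm}

The first of the four assumptions in~\cite{dhp22} already requires $q$ to be
positive and $C^3$ with $\Iq<\infty$. Hence Theorem~\ref{thm:main}
contains~\cite[Theorem~1]{dhp22}, and shows that the other three assumptions can
be dropped from it. We deduce Theorem~\ref{thm:main} in Appendix~\ref{app:main}
from the upper and lower bounds stated below.

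\subsection{Comparison with the Standard Error}

Given a model with positive densities, let $\Lambda:=\log(P_+/P_-)$ be its log
likelihood ratio. For $t\in\reals$, define
\begin{equation}\label{eq:Ct}
  \mC_t(\vx):=\begin{cases}+1&\Lambda(\vx)>t,\\-1&\Lambda(\vx)\le t.\end{cases}
\end{equation}
The Bayes rule $\mC_0$ is fragile if $\Lambda(\vX)$ is concentrated near zero.
We do not need to rule this out. Every small threshold is almost as accurate as
zero, and $\Lambda(\vX)$ cannot be concentrated near all of them. This gives the
following bound, which is proved in Appendix~\ref{app:threshold}.

\begin{thm}\label{thm:threshold}
Consider any model with positive densities, and let $\delta>0$. Suppose that
$|\Lambda(\vx)-\Lambda(\vx')|\le\delta$ whenever $\|\vx-\vx'\|_0\le k$. Then, for
some $t\in[-\sqrt\delta,\sqrt\delta]$,
\[ \mL(\mC_t,k)\le\mL^*(0)+2\sqrt\delta. \]
\end{thm}

\subsection{Achievability: The Clipped Score Classifier}

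In the location model, a single coordinate may have an unbounded effect on the
log likelihood ratio. We therefore apply Theorem~\ref{thm:threshold} to a
different model. For a budget $k_d\ge1$, clip the score at level $M$:
\[
  g:=\max\{-M,\min\{s,M\}\},\qquad M:=(\sqrt d/k_d)^{1/3}.
\]
The \emph{clipped model} is $(r_+^{\otimes d},r_-^{\otimes d})$, where
\[
  r_y:=\frac{q\,e^{y\mu g}}{A_y},\qquad A_y:=\int q\,e^{y\mu g}.
\]
Its log likelihood ratio is
\begin{equation}\label{eq:Lambda}
  \Lambda(\vx)=2\mu\sum_{i=1}^dg(x_i)-d\log\frac{A_+}{A_-}.
\end{equation}
Let $\mC^{(d)}_t$ be the classifier~\eqref{eq:Ct} formed with this $\Lambda$. It
simply compares the sum of the clipped scores with a constant, and it takes the
place of the truncated classifier of~\cite{dhp22}. In Appendix~\ref{app:upper} we
prove that it is asymptotically optimal in the location model.

\begin{thm}\label{thm:upper}
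Let Assumption~\ref{as:fisher} hold, and suppose that $k_d\ge1$ and
$k_d/\sqrt d\to0$. Then there are thresholds $t_d\to0$ such that
\[ \mL(\mC^{(d)}_{t_d},k_d)\le\mL^*(0)+o(1). \]
\end{thm}

\subsection{Converse: A Lower Bound in Every Dimension}

Inputs with opposite labels can be coupled so that they differ in $O(\sqrt d)$
coordinates on average. An adversary with a much larger budget can usually turn
one into the other. Appendix~\ref{app:converse} makes this quantitative.

\begin{thm}\label{thm:converse}
Under Assumption~\ref{as:fisher}, for all $d\ge1$ and $k\ge1$,
\[ \mL^*(k)\ge\frac12-\frac{c\sqrt{d\,\Iq}}{2k}. \]
\end{thm}

\subsection{Examples of Noise Distributions}

The examples in~\cite{dhp22} are the densities $q\propto e^{\psi}$, where $\psi$
is a polynomial of positive even degree with negative leading coefficient. They
satisfy Assumption~\ref{as:fisher} because $s=-\psi'$ is a polynomial and $q$
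has moments of all orders. The Laplace density $\frac12e^{-|z|}$, which is not
smooth enough for~\cite{dhp22}, satisfies it with $\Iq=1$.

\section{Conclusion}

The $\sqrt d$ phase transition can be established without evaluating the Bayes
error. Below the transition, the data are close in total variation to a model
whose log likelihood ratio the adversary can barely move, and in any such model
some threshold is both accurate and robust. Above the transition, a coupling
places the two classes within the adversary's reach of each other. Finite Fisher
information is what drives both statements.

\appendix

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Put $h:=\sqrt\delta$ and let $|t|\le h$. The classifier $\mC_t$ disagrees with
the Bayes rule $\mC_0$ only where $|\Lambda|\le h$. At such points the posterior
probabilities of the two labels differ by
$|P_+-P_-|/(P_++P_-)=\tanh(|\Lambda|/2)\le h$. Hence
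$\mL(\mC_t,0)\le\mL^*(0)+h$.

The adversary can change the output of $\mC_t$ at $\vx$ only if
$|\Lambda(\vx)-t|\le\delta$. Therefore
\[
  \mL(\mC_t,k)\le\mL^*(0)+h+\mathbb P\big(|\Lambda(\vX)-t|\le\delta\big).
\]
For each $\vx$, the thresholds $t$ with $|\Lambda(\vx)-t|\le\delta$ form an
interval of length $2\delta$. By Fubini's theorem, the average of the last
probability over $t\in[-h,h]$ is at most $2\delta/(2h)=h$. So it is at most $h$
for some $t\in[-h,h]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the standard Hellinger bound for product measures, in a form that takes
care of normalizing constants. Its proof follows that of the theorem.

\begin{lem}\label{lem:product}
If $p$ and $r$ are densities on $\reals$ and $v$ is a scalar multiple of
$\sqrt r$, then
\[ \dtv(p^{\otimes d},r^{\otimes d})\le\sqrt d\,\|\sqrt p-v\|_2. \]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
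The choice of $M$ ensures that
\[
  M\to\infty,\qquad \mu M^2\le c\,d^{-1/6}\to0,\qquad
  \delta_d:=4k_d\mu M=4c/M^2\to0.
\]

We first show that the clipped model is close to the location model. The
function $f:=\sqrt q$ is locally absolutely continuous, and $f'=-fs/2$ lies in
$L^2(\reals)$ by Assumption~\ref{as:fisher}. Fix a label $y$, and let
$\theta:=y\mu$ and $v_y:=fe^{\theta g/2}$, which is a multiple of $\sqrt{r_y}$.
Then
\[
  \sqrt{p_y}-v_y
  =\underbrace{f(\cdot-\theta)-f+\theta f'}_{T_1}
  +\underbrace{\tfrac\theta2f\,(s-g)}_{T_2}
  +\underbrace{f\,\big(1+\tfrac\theta2g-e^{\theta g/2}\big)}_{T_3}.
\]
Note that $T_1=\theta\int_0^1\big(f'-f'(\cdot-u\theta)\big)\,du$, and that
$|e^a-1-a|\le a^2$ for $|a|\le1$. Hence, for large $d$,
\[
  \|T_1\|_2\le\mu\sup_{|a|\le\mu}\|f'-f'(\cdot-a)\|_2,\qquad
  \|T_2\|_2\le\mu\Big(\int_{|s|>M}s^2q\Big)^{1/2},\qquad
  \|T_3\|_2\le\mu^2M^2.
\]
All three bounds are $o(\mu)$: the first because translation is continuous in
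$L^2(\reals)$, the second because $\Iq<\infty$ and $M\to\infty$, and the third
because $\mu M^2\to0$. Since $\mu\sqrt d=c$, Lemma~\ref{lem:product} gives
\[
  \epsilon_d:=\max_{y=\pm1}\dtv(p_y^{\otimes d},r_y^{\otimes d})\to0.
\]
Write $\tL$ and $\tL^*$ for the errors in the clipped model. The sets
$E_y(\mC,k)$ in~\eqref{eq:error} do not depend on the model, so
\begin{equation}\label{eq:transfer}
  |\mL(\mC,k)-\tL(\mC,k)|\le\epsilon_d\qquad\text{for all $\mC$ and all $k\ge0$.}
\end{equation}

Now, since $|g|\le M$, changing at most $k_d$ coordinates
moves~\eqref{eq:Lambda} by at most $\delta_d$. Let $t_d$, with
$|t_d|\le\sqrt{\delta_d}$, be the threshold that Theorem~\ref{thm:threshold}
provides for the clipped model. Using~\eqref{eq:transfer} with $k=k_d$ and then
with $k=0$, we obtain
\[
  \mL(\mC^{(d)}_{t_d},k_d)
  \le\tL^*(0)+2\sqrt{\delta_d}+\epsilon_d
  \le\mL^*(0)+2\sqrt{\delta_d}+2\epsilon_d.\qedhere
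\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $P:=p^{\otimes d}$, $R:=r^{\otimes d}$ and $\rho:=\int\sqrt{pr}\in[0,1]$, so
that $\int\sqrt{PR}=\rho^d$. The Cauchy--Schwarz inequality, applied to
$|P-R|=|\sqrt P-\sqrt R|\,(\sqrt P+\sqrt R)$, gives
\[
  \dtv(P,R)^2\le\tfrac14(2-2\rho^d)(2+2\rho^d)=1-\rho^{2d}\le d(1-\rho^2).
\]
Finally, $1-\rho^2$ is the squared distance in $L^2(\reals)$ from the unit vector
$\sqrt p$ to the line spanned by the unit vector $\sqrt r$, and $v$ lies on that
line.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
  \tau:=\dtv(p_+,p_-)=\frac12\int\Big|\int_{-\mu}^{\mu}q'(x+u)\,du\Big|\,dx
  \le\mu\int|s|\,q\le\mu\sqrt{\Iq}.
\]
The function $m:=\min\{p_+,p_-\}$ has integral $1-\tau$. Generate pairs
$(X_i^+,X_i^-)$, independently for $i=1,\dots,d$, as follows. With probability
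$1-\tau$, draw a common value from $m/(1-\tau)$; otherwise, draw each $X_i^y$
from $(p_y-m)/\tau$. Then $\vX^y$ has density $P_y$, and Markov's inequality
gives
\[
  \mathbb P\big(\|\vX^+-\vX^-\|_0>k\big)\le d\tau/k\le c\sqrt{d\,\Iq}/k.
\]
Let $\mC$ be any classifier. If $\|\vX^+-\vX^-\|_0\le k$, the adversary can
produce $\vX^+$ from either input, and $\mC(\vX^+)$ is wrong for one of the two
labels. So $\vX^y\in E_y(\mC,k)$ for at least one $y$. Consequently,
\[
  2\mL(\mC,k)=\sum_{y=\pm1}\mathbb P\big(\vX^y\in E_y(\mC,k)\big)
  \ge1-c\sqrt{d\,\Iq}/k.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For the first part, let $\mC^{(d)}$ be the classifier that
Theorem~\ref{thm:upper} gives for the budget $\max\{k_d,1\}$. By monotonicity in
the budget, $\mL^*(0)\le\mL(\mC^{(d)},k_d)\le\mL^*(0)+o(1)$. For the second part,
Theorem~\ref{thm:converse} gives $\mL^*(k_d)\ge1/2-o(1)$, and a constant
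classifier has robust error $1/2$. The conditions on $\log_dk_d$ are special
cases: for some $\epsilon>0$ and all large $d$, they imply
$k_d\le d^{1/2-\epsilon}$ and $k_d\ge d^{1/2+\epsilon}$, respectively.
\end{proof}

\begin{rem}
Although Theorem~\ref{thm:main} does not need it, the clipped model also yields
the limiting error found in~\cite[Theorem~2]{dhp22}, and shows that $t_d=0$ is
admissible in Theorem~\ref{thm:upper}. Let $K(\theta):=\log\int qe^{\theta g}$.
Then $K''(\theta)$ is the variance of $g$ under the density
$qe^{\theta g-K(\theta)}$. For $\theta=O(\mu)$ this density is uniformly
$(1+o(1))q$, so $K''(\theta)\to\operatorname{Var}_q(s)=\Iq>0$ uniformly. (Here
$\int sq=-\int q'=0$, as $q$ and $q'$ are integrable.) By Taylor's formula, in the
clipped model and for each fixed $a\in\reals$,
\[
  \log\mathbb E\big[e^{aY\Lambda(\vX)}\mid Y=y\big]
  =d\big[K((2a+1)y\mu)-(a+1)K(y\mu)+aK(-y\mu)\big]\to2c^2\Iq(a+a^2).
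\]
Thus $Y\Lambda(\vX)$ converges in law to $\mathcal N(2c^2\Iq,4c^2\Iq)$. Both
$\tL^*(0)$ and $\tL(\mC_0^{(d)},k_d)$ lie between $\mathbb P(Y\Lambda(\vX)<0)$
and $\mathbb P(Y\Lambda(\vX)\le\delta_d)$, so both tend to
$\mathbb P(\mathcal N(0,1)>c\sqrt{\Iq})$. By~\eqref{eq:transfer}, so do
$\mL^*(0)$ and $\mL(\mC_0^{(d)},k_d)$.
\end{rem}

\end{document}
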